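# Oscillation Power Can Have Zero $H_\infty$ Margin Despite Robust Instability, with Application to Repressilator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how much oscillation is guaranteed when an equilibrium is robustly unstable against stable linear time-invariant (LTI) perturbations. A small gain condition gives a uniform lower bound on the peak amplitude of nonconvergent trajectories. The main result is that, for a class of oscillators, the time-averaged power has no such bound on any $H_\infty$ ball. The class is specified by an unstable focus whose stable modes are sufficiently fast, a hyperbolic limit cycle that attracts the unstable manifold and satisfies two generic inequalities, and a constant input that quenches the oscillation after a single Hopf crossing. For each such oscillator, we construct rational perturbations of arbitrarily small norm that create a homoclinic orbit, and others that give arbitrarily small power on a nonempty open set of initial states. They move neither the equilibrium nor its eigenvalues. The assumptions are verified for a nonempty open set of repressilators.

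## 1 Introduction

A synthetic or neural oscillator should keep oscillating in the presence of unmodeled dynamics. If trajectories are ultimately bounded and all equilibria are hyperbolically unstable, then almost no trajectory converges (Pogromsky et al. 1999), a property called oscillation in the sense of Yakubovich. Hara et al. (2022) turned this into a robustness measure. Their robust instability radius (RIR) $\mu_*$ is the infimal $H_\infty$ norm of a stable perturbation that stabilizes the equilibrium, allowing for the displacement of the equilibrium by the static gain. They computed $\mu_*$ exactly for the repressilator (Elowitz & Leibler 2000). Their Proposition 3 shows that Yakubovich oscillation persists while the equilibrium remains hyperbolically unstable and the positive orthant remains invariant.

Exact radii have since been found for wider classes of transfer functions (Hara et al. 2024), for discrete-time systems (Kao et al. 2024), and for networks (Hara et al. 2026). The conclusion that they yield for the nonlinear system is still nonconvergence. Stronger conclusions follow from dominance theory when the uncertainty has a prescribed decay rate (Che & Forni 2021). It is natural to ask whether an $H_\infty$ bound alone, perhaps one much smaller than $\mu_*$, guarantees an oscillation of definite size.

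In this paper, we show that the answer depends on how size is measured. For the peak amplitude, a standard small gain argument gives a bound all the way up to $\mu_*$ (Proposition 1). For the power, the margin is zero under assumptions (A1)–(A3) below (Theorem 1). An arbitrarily small perturbation can make an open set of trajectories spend all but an arbitrarily small fraction of their time near the robustly unstable equilibrium. Two of the assumptions hold for every unstable repressilator with Hill coefficients above one. The third holds for almost all parameters in a connected open region of oscillation (Theorem 2).

Our construction draws on several known ideas. The $H_\infty$ norm does not bound the peak gain (Boyd & Doyle 1987), and we exploit this through a version of Fejér's example (Zygmund 1959) and through pulse compression (Klauder et al. 1960). Stopping an oscillator by a critical stimulus is due to Winfree (1980). Quasi-static steering is used as in Coron & Trélat (2004), and slow passage through a Hopf point was analyzed by Neishtadt (1987). Stable cycles near a saddle-focus loop are classical (Glendinning & Sparrow 1984, Ovsyannikov & Shilnikov 1987). The new step is to create such a loop by one time-invariant feedback of arbitrarily small norm, in a system whose unstable manifold lies in the basin of a hyperbolic cycle.

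Section 2 defines the power margin and states the main result, and Section 3 constructs the perturbations. Section 4 treats the repressilator, and Section 5 concludes. The longer proofs are in the appendices.

Our notation is as follows. The set of proper stable real rational functions is $\mathbb{RH}_\infty$, the unit circle is $\mathbb T$, and $\partial:=d/dt$. A hat denotes the two-sided Laplace transform. The norms $\|\cdot\|_{H_\infty}$ and $\|\cdot\|_{L_\infty}$ refer to transfer functions, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ to signals. The open left half plane is abbreviated as OLHP.

## 2 Robustness Margin for Oscillation Power

### 2.1 Definition and Preliminary Results

We consider
$$\dot x=f(x)+Bw,\qquad z=h(x),\qquad w=\delta(s)z,\tag{1}$$
where $f$ and $h$ are $C^\infty$ on an open subset of $\mathbb R^n$, the signals $w,z$ are scalar, and $\delta\in\mathbb{RH}_\infty$. The state of (1) includes that of a minimal realization of $\delta$. With $e:=\delta(0)$, an equilibrium $x_e$ solves $f(x_e)+Beh(x_e)=0$. Let $g_e(s)$ be the transfer function from $w$ to $z$ of the plant linearized at $x_e$.

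**Lemma 1.** *Consider an equilibrium of the plant under a constant input, with hyperbolic Jacobian and linearized transfer function $g$. Denote deviations from it by tildes. There are $r_o,C>0$ such that, if $|\tilde x|\le r\le r_o$ on a bounded time interval, then on that interval*
$$\|\tilde x\|_2\le C(\|\tilde w\|_2+r),\qquad \|\tilde z\|_2\le(\|g\|_{L_\infty}+Cr)\|\tilde w\|_2+Cr .$$
*The constants are independent of the interval and uniform over compact families of such equilibria.*

*Proof.* Integrate the stable modes forward from the left end and the unstable modes backward from the right end. Then $\tilde x$ is the two-sided Green's function applied to $B\tilde w+O(r|\tilde x|)$, plus exponentially decaying boundary terms of norm $O(r)$. Both estimates follow for small $r_o$. ∎

**Proposition 1.** *Suppose that, for $|e|\le\mu$, the equilibrium $x_e$ is continuous in $e$, the Jacobian $f'(x_e)$ is hyperbolic, and $\|g_e\|_{L_\infty}\le1/\mu$. Then there is $c>0$ such that, whenever $\|\delta\|_{H_\infty}<\mu$, every solution of (1) on $[0,\infty)$ either converges to $x_e$ or satisfies*
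$$\limsup_{t\to\infty}|x(t)-x_e|\ge c\,(\mu-\|\delta\|_{H_\infty}).$$

*Proof.* Let $c:=\min(r_o/\mu,\,1/(C\mu^2))$ and $r:=c(\mu-\|\delta\|_{H_\infty})$. Suppose $|\tilde x|\le r$ for $t\ge t_0$. On $[t_0,T]$ we have $\|\tilde w\|_2\le\|\delta\|_{H_\infty}\|\tilde z\|_2+C'$ with $C'$ independent of $T$. Since $\|\delta\|_{H_\infty}(1/\mu+Cr)<1$, Lemma 1 shows that $\tilde w$ and $\tilde x$ are square integrable. So is $\dot{\tilde x}$, and hence $\tilde x\to0$. ∎

In the repressilator example of Hara et al. (2022), the hypotheses hold with $\mu=\mu_*=0.3218$.

We now define the *power* of a trajectory by
$$\mathcal P(x):=\inf_{x_*\in\mathbb R^n}\ \limsup_{T\to\infty}\frac1T\int_0^T|x(t)-x_*|^2dt .$$
The *power margin* $\pi_*$ is the infimum of the numbers $\rho>0$ with the following property: for every $c>0$, some $\delta$ with $\|\delta\|_{H_\infty}\le\rho$ gives $\mathcal P(x)<c$ on a set of initial states of positive measure. On any smaller ball, almost every trajectory obeys a uniform lower bound on its power. Clearly $\pi_*\le\mu_*$.

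### 2.2 Main Result

Place the nominal equilibrium at the origin. All the perturbations constructed below have $\delta(0)=0$, so we may also take $h(0)=0$. Put
$$A:=f'(0),\quad H:=h'(0),\quad D(s):=\det(sI-A),\quad g(s):=H(sI-A)^{-1}B=N(s)/D(s).$$
We make three assumptions.

**(A1) Unstable focus.** The matrix $A$ has simple eigenvalues $p=\lambda+j\omega_o$ and $\bar p$, with $\lambda,\omega_o>0$, which are poles of $g$. Any other eigenvalue has real part less than $-2\lambda$.

**(A2) Nominal oscillation.** For $w=0$, all nonzero orbits in the unstable manifold of the origin converge to one hyperbolic attracting periodic orbit $\Gamma$. For small constant $w$, let $\Gamma_w$ be its continuation and put
$$m(w):=(\text{time average of }z\text{ on }\Gamma_w)-g(0)w .$$
Then $m_0:=m(0)\ne0$ and $m_1:=m'(0)\neq0$.

**(A3) Quenching by a constant input.** There are numbers $0<w_H<\bar w$, a compact interval $\mathbb I$ containing $[0,\bar w]$ in its interior, and a compact neighborhood $\mathbb X$ of the origin that is forward invariant under all inputs with values in $\mathbb I$. The origin continues to a smooth branch of equilibria $x_w$ for constant $w\in\mathbb I$, with Jacobians $A_w$, such that:

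- for $w>w_H$, the matrix $A_w$ is Hurwitz, and under the input $\bar w$ the point $x_{\bar w}$ attracts all of $\mathbb X$;
- for $w\le w_H$, the spectrum of $A_w$ consists of a simple nonreal pair $p(w),\bar p(w)$ and eigenvalues in the OLHP;
- $\Re p(w)>0$ for $w<w_H$, $\Re p'(w_H)<0$, and the mode $p(w_H)=j\omega_H$ is controllable.

The inequalities in (A2) say that the oscillation changes the mean output and its static gain. They are generic, because $m_0$ and $m_1$ are nonzero linear functionals of $h$. The input $\bar w$ need not be small.

**Theorem 1.** *Assume (A1)–(A3), and let $\varepsilon>0$ and $\sigma>2\lambda$. Call $\delta\in\mathbb{RH}_\infty$ admissible if $\|\delta\|_{H_\infty}<\varepsilon$, $\delta(0)=0$, and the eigenvalues of (1) at the origin are those of $A$ together with copies of $-\sigma$.*

*(i) For some admissible $\delta$, the origin has a homoclinic orbit.*

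*(ii) For some admissible $\delta$, either (1) has an exponentially stable periodic orbit with $\mathcal P<\varepsilon$, or every trajectory starting near the origin has $\mathcal P=0$. In both cases there is a nonempty open set of initial states for which $\mathcal P(x)<\varepsilon$, and $x(t)\in\mathbb X$, $w(t)\in\mathbb I$ for all $t\ge0$.*

*In particular, $\pi_*=0$.*

The theorem gives no bound on the order of $\delta$ or on the size of the open set.

## 3 Construction of Small Perturbations

Assumptions (A1)–(A3) are in force in this section and the appendices.

### 3.1 Perturbations That Preserve the Eigenvalues

Let $\mathbb B$ be the Banach space of real $q\in W^{n,1}(\mathbb R)$ that vanish for $t<0$ and have $\int q=0$. Let $\mathbb B_\sigma$ consist of its elements of the form $t^ne^{-\sigma t}\times$(polynomial) on $t\ge0$. As in the Youla parametrization, we apply $q$ to the residual $D(\partial)z-N(\partial)w$. This gives
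$$\delta_q:=\hat qD/(1+\hat qN).$$
Write $H\operatorname{adj}(sI-A)=\sum_{i<n}s^iH_i$, and define
$$\Phi(x)=\begin{bmatrix}\Phi_1(x)\\ \Phi_2(x)\end{bmatrix}:=\begin{bmatrix}f(x)-Ax\\ h(x)-Hx\end{bmatrix},\qquad K_q:=\Big[\ \sum_{i<n}q^{(i)}H_i\quad D(\partial)q\ \Big].$$

**Lemma 2.** *The subspace $\mathbb B_\sigma$ is dense in $\mathbb B$. If $q\in\mathbb B_\sigma$ and $\|\hat qN\|_{H_\infty}<1$, then $\delta_q$ has a stable observable realization for which a linear change of the perturbation state turns (1) into*
$$\dot x=f(x)+BH_q\xi,\qquad\dot\xi=A_q\xi+G_q\Phi(x),\qquad H_qe^{A_qt}G_q=K_q(t)\quad(t>0).\tag{2}$$
*The only eigenvalue of $A_q$ is $-\sigma$. On a finite-dimensional family of kernels, $(H_q,A_q)$ can be kept fixed with $G_q$ linear in $q$.*

Since $\Phi(x)=O(|x|^2)$, system (2) has the eigenvalues required in Theorem 1. Its solutions that are bounded in the past correspond to those of
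$$\dot x=f(x)+Bw,\qquad w=K_q*\Phi(x),\tag{3}$$
and (3) makes sense for every $q\in\mathbb B$.

Let $\mathbf r,\mathbf l$ be right and left eigenvectors of $A$ for $p$, with $\mathbf{lr}=1$. For $a\in\mathbb C$, let $x(t;a,q)$ be the solution of
$$x(t)=2\Re(ae^{pt}\mathbf r)+\int_{-\infty}^te^{A(t-s)}\big[\Phi_1(x)+BK_q*\Phi(x)\big](s)\,ds\tag{4}$$
that is $O(e^{\lambda t})$ as $t\to-\infty$. It is obtained by contraction on a half line $(-\infty,t_0]$ and then continued forward, and it depends continuously on $(a,q)$. For $q\in\mathbb B_\sigma$, the values $a\in\mathbb T$ parametrize the nonzero orbits in the unstable manifold of (2).

### 3.2 Lemmas for the Homoclinic Connection

The onset of oscillation shifts the mean of the residual. A filter of small norm can turn this step into a large slow pulse, which quenches the oscillation. The difficulty is that the quenching is another step, and a time-invariant filter would respond with another large pulse.

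We therefore use two dispersive filters in parallel, which produce a pulse only if a signal passes through one, then through the plant, and then through the other. The passage through the plant has static gain $m_1$ on the cycle. At the origin it has gain zero, because $\Phi$ is quadratic. The next lemma designs these filters for the averaged model.

**Lemma 3.** *Let $\varepsilon>0$, and let $\varsigma>0$ be sufficiently small. There are $\ell>1$ and $U\in C_c^\infty(-\ell,\ell)$ with the following properties.*

*(a) We have $-\varsigma/2<U<\bar w+\varsigma/2$ everywhere, and $|U-\bar w|<\varsigma/2$ on $[-1,1]$. On $[0,\infty)$, $U$ equals $w_H$ at exactly one point, and $U'<0$ there.*

*(b) For each large $\Lambda$, there are $L>10\ell$ and $\kappa\in C_c^\infty(4L,7L)$, with $\int\kappa=0$ and $\|\hat\kappa\|_{H_\infty}\le3\varepsilon$, such that*
$$W=\kappa*Y,\qquad Y=m(W)\,\mathbf 1_{[0,\tau_-]},\qquad\tau_\pm:=11L\pm\ell\tag{5}$$
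*has a solution. As $\Lambda\to\infty$, the norm $\|W\|_2$ stays bounded, $\|\kappa\|_\infty\to0$, and $W-U(\cdot-11L)\to0$ in $C^1(\mathbb R)$.*

Running this kernel slowly and adding a small correction brings the true system back to the origin exactly.

**Lemma 4.** *For every $\varepsilon>0$ there are an open set $\mathcal Q\subset\mathbb B$, on which $\|\hat qD\|_{H_\infty}<\varepsilon$ and $\|\hat qN\|_{H_\infty}<\varepsilon$, and a relatively closed set $\mathcal H\subset\mathbb T\times\mathcal Q$, such that:*

*(a) for $(a,q)\in\mathcal H$, the solution $x(t;a,q)$ stays in $\mathbb X$ and tends to $0$ as $t\to\infty$, and $w$ stays in a compact subset of the interior of $\mathbb I$;*

*(b) given a pair in $\mathcal H$, every sufficiently close pair whose solution is sufficiently close uniformly on $\mathbb R$ also lies in $\mathcal H$;*

*(c) $\mathcal H$ contains a pair with $q\in\mathbb B_\sigma$.*

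The last lemma shows that the kernel unfolds the connection in every direction.

**Lemma 5.** *Let $(a,q)\in\mathcal H$ with $q\in\mathbb B_\sigma$, and let $dx$ be the variation of $x(\cdot;a,q)$ in a direction $(da,dq)\in\mathbb C\times\mathbb B_\sigma$. Then*
$$\lim_{t\to\infty}e^{-pt}\,\mathbf l\,dx(t)=M\,da+\mathcal L\,dq$$
*for real-linear maps $M$ and $\mathcal L$ into $\mathbb C$. The limit is zero if and only if the variation is bounded. Moreover, $M(pa)=0$ and $\mathcal L$ is onto.*

Lemmas 2 and 3 are proved in Appendix A, Lemma 4 in Appendix B, and Lemma 5 in Appendix C.

### 3.3 Proof of Theorem 1

We use the following theorem of Beyn (1990) and Lin (1990).

> Let $\dot X=F(X,\theta)$, $\theta\in\mathbb R$, be smooth, with a homoclinic orbit $X_0$ to a hyperbolic equilibrium at $\theta=0$. Suppose that $\dot V=F_X(X_0,0)V+F_\theta(X_0,0)\theta'$, with $V$ bounded on $\mathbb R$ and $\theta'\in\mathbb R$, implies $\theta'=0$ and $V\in\mathbb R\dot X_0$. Then for all large $T$ there are a parameter $\theta_T$ and a $T$-periodic solution $X_T$, continuous in $T$, such that $|\theta_T|+\sup_{|t|\le T/2}|X_T(t)-X_0(t)|$ decays exponentially in $T$.

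Assume $\varepsilon<1$ and apply Lemma 4 with $\varepsilon/2$. By Lemma 2, $\delta_q$ is admissible for each $q\in\mathcal Q\cap\mathbb B_\sigma$. We may work with (2), whose state we denote by $X=(x,\xi)$. Indeed, any uncontrollable part of the realization decays autonomously, so homoclinic and periodic orbits lie in the invariant subspace belonging to a minimal realization. Lemma 4(a) and (c) now give (i). For (ii) we distinguish two cases.

**Case 1: $M\ne0$ at some $(a,q)\in\mathcal H$ with $q\in\mathbb B_\sigma$.** Then $M$ has rank one. Choose $q_1\in\mathbb B_\sigma$ with $\mathcal Lq_1$ outside the range of $M$. By Lemma 5, the family $q+\theta q_1$ satisfies the hypothesis above, and we obtain periodic orbits $X_T$. Their power is $O(1/T)$. It remains to show that some of them, with $T$ arbitrarily large, are stable.

Let $\mathcal A$ be the Jacobian of (2) at the origin, which does not depend on $\theta$. The monodromy matrix $\Psi_T$ is the transition matrix over $[-T/2,T/2]$ of
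$$\dot V=(\mathcal A+E_T(t))V .$$
Extended by zero, $E_T$ converges in $L_1(\mathbb R)$ to the corresponding coefficient $E$ along the homoclinic orbit. We claim that
$$e^{-\lambda T}\operatorname{tr}\Psi_T=\operatorname{tr}_{\mathbb R}(e^{j\omega_oT}M)+o(1).\tag{6}$$

For a fixed coefficient supported in $[-S,S]$, the trace equals $\operatorname{tr}(e^{\mathcal AT}\Sigma)$, where $\Sigma:=e^{-\mathcal AS}\Psi_{2S}e^{-\mathcal AS}$. The corresponding $M$ is the block of $\Sigma$ on the unstable plane, so (6) holds. Next, $e^{(\mathcal A-\lambda I)t}$ is bounded for $t\geq0$. By Gronwall's inequality, $e^{-\lambda T}\Psi_T$ and $M$ are therefore Lipschitz functions of the coefficient on bounded subsets of $L_1$, uniformly in $T$. This proves (6) by approximation.

Since $M$ has rank one, the leading term in (6) is a nonzero sinusoid in $T$. Hence $\operatorname{tr}\Psi_T=1$ along a sequence $T\to\infty$.

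By (A1) and $\sigma>2\lambda$, any three eigenvalues of $\mathcal A$, counted with multiplicity, have a sum with negative real part. Gronwall's inequality for the third exterior power gives $\|\wedge^3\Psi_T\|\to0$. Write the multipliers as $1,\rho_1,\rho_2,\dots$ with $|\rho_1|\ge|\rho_2|\ge\cdots$. Then
$$|\rho_2|^2\le|\rho_1\rho_2|\le\|\wedge^3\Psi_T\|\to0 .$$
Along the sequence above, $\rho_1=-\sum_{i\ge2}\rho_i\to0$ as well. These periodic orbits are exponentially stable.

**Case 2: $M=0$ at every such pair.** Fix one, $(a_0,q)$, and choose $q_1,q_2\in\mathbb B_\sigma$ such that $\mathcal Lq_1,\mathcal Lq_2$ span $\mathbb C$. For the kernel $q+\theta_1q_1+\theta_2q_2$ and a large fixed time $T_0$, let $u(a,\theta)\in\mathbb R^2$ be the unstable coordinate of $X(T_0)$, in coordinates that straighten the local stable manifold.

The zeros of $u$ near $(a_0,0)$ belong to $\mathcal H$ by Lemma 4(b). At each zero, the kernel of the derivative of $u$ consists of the directions with bounded variation $dx$. By Lemma 5, the zeros form a graph $\theta=\theta(a)$, and $M=0$ forces $\theta(a)$ to be constant. Thus the set of $a\in\mathbb T$ with $(a,q)\in\mathcal H$ is open. It is also closed, so it is all of $\mathbb T$. The argument also shows that the time of arrival on the local stable manifold is locally bounded in $a$, and hence bounded.

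Take local coordinates $(X_u,X_s)$ that straighten both invariant manifolds. For suitable norms and a small box $|X_u|,|X_s|\le r$, we have
$$\tfrac12\lambda|X_u|\le\partial|X_u|\le\tfrac32\lambda|X_u|,\qquad\partial|X_s|\le-2\lambda|X_s| .$$
The flow maps the circle $\{|X_u|=r,\ X_s=0\}$ in a fixed time into $\{X_u=0,\ |X_s|<r/2\}$.

A trajectory that leaves the box with small $|X_s|=d$ is therefore back after a fixed time, with $|X_u|\le Cd$. It then stays for a time at least $\frac2{3\lambda}\log\frac r{Cd}$, and if it leaves again, it does so with $|X_s|\le C'd^{4/3}$. For a trajectory starting near the origin, the successive values of $d$ thus tend to zero and the residence times tend to infinity, unless it converges. Each circuit contributes a bounded amount to $\int|X|^2dt$, so $\mathcal P=0$.

In both cases we obtain an open set of trajectories that start with $x$ in the interior of $\mathbb X$ and remain close to orbits from $\mathcal H$. By Lemma 4(a), their inputs stay in $\mathbb I$, and so $x$ stays in $\mathbb X$. ∎

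## 4 Application to Repressilator

### 4.1 Model of Repressilator

We use the model and the perturbation channel of Hara et al. (2022):
$$\begin{aligned}\dot x_1&=-\alpha_1x_1+z+w,& z&=\beta_1\psi_1(x_3),\\ \dot x_2&=-\alpha_2x_2+\beta_2\psi_2(x_1),&\psi_i(x)&=K_i^{\nu_i}/(K_i^{\nu_i}+x^{\nu_i}),\\ \dot x_3&=-\alpha_3x_3+\beta_3\psi_3(x_2),\end{aligned}\tag{7}$$
with $\alpha_i,\beta_i,K_i>0$ and $\nu_i>1$. Let $\mathbb P$ be the set of parameters for which the nominal equilibrium is hyperbolically unstable and all nonconstant orbits in its unstable manifold converge to one hyperbolic attracting cycle. This set is open. On it, $\mu_*>0$ by continuity of $g_e$ and the small gain bound.

### 4.2 Power Margin of Repressilator

**Theorem 2.** *(i) Assumptions (A1) and (A3) hold whenever the nominal equilibrium of (7) is hyperbolically unstable. The set $\mathbb X$ can be taken in the open positive orthant, with $z+w>0$ on $\mathbb X\times\mathbb I$.*

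*(ii) Assumption (A2) holds for all hyperbolically unstable parameters near the Hopf point*
$$\alpha_i=K_i=1,\qquad\nu_i=3,\qquad\beta_i=3\cdot2^{1/3}.$$
*It holds on the whole component of $\mathbb P$ containing them, except for a relatively closed set of measure zero. For all these repressilators, Theorem 1 applies and $\pi_*=0<\mu_*$.*

*Proof.* (i) The equilibria are parametrized by $x_1>0$ through the increasing function
$$w=\alpha_1x_1-F(x_1),\qquad F:=\beta_1\psi_1\circ\tfrac{\beta_3}{\alpha_3}\psi_3\circ\tfrac{\beta_2}{\alpha_2}\psi_2 .$$
The linearized transfer function is $-k/(\prod_i(s+\alpha_i)+k)$, where $k:=\alpha_2\alpha_3|F'(x_1)|>0$. Thus all modes are controllable and observable. The denominator is Hurwitz exactly when $k<k_H:=\prod_{i<l}(\alpha_i+\alpha_l)$.

For $k\ge k_H$, there is no nonnegative real root. The roots are therefore a nonreal pair $p,\bar p$ with $\Re p\geq0$, and $s_3=-\sum_i\alpha_i-2\Re p$. This proves (A1). Since $\prod_i(s+\alpha_i)$ has positive derivative for $s<-\max_i\alpha_i$, we also have $ds_3/dk<0$, and hence $d\Re p/dk>0$.

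We next use the Schwarzian derivative, as in Allwright (1977). Each $\psi_i$ is a Möbius function of $x^{\nu_i}$, so its Schwarzian is $(1-\nu_i^2)/(2x^2)<0$. The composition $F$ then has negative Schwarzian, which means that $k^{-1/2}$ is strictly convex in $x_1$. Also $k\to0$ as $x_1\to\infty$. Therefore $k$ crosses $k_H$ at exactly one $w_H>0$, and the crossing is transversal.

Let $z_o:=\beta_1\psi_1(\beta_3/\alpha_3)$ and $\mathbb I:=[-d,\bar w+1]$, where $0<d<z_o$ is so small that $k>k_H$ on $[-d,0]$. With $\bar x_1:=(\beta_1+\bar w+1)/\alpha_1$, the box
$$\mathbb X:=\Big[\tfrac{z_o-d}{\alpha_1},\ \bar x_1\Big]\times\Big[\tfrac{\beta_2\psi_2(\bar x_1)}{\alpha_2},\ \tfrac{\beta_2}{\alpha_2}\Big]\times\Big[\tfrac{\beta_3\psi_3(\beta_2/\alpha_2)}{\alpha_3},\ \tfrac{\beta_3}{\alpha_3}\Big]$$
is forward invariant and has the nominal equilibrium in its interior. On $\mathbb X\times\mathbb I$ we have $z+w\ge z_o-d>0$.

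Under the input $\bar w$, eventually $x_1\ge\bar w/\alpha_1$. Let $d_i$ be the upper limit of the deviation of $x_i$ from its equilibrium value. Then $d_i\le(\beta_i/\alpha_i)l_id_{i-1}$ cyclically, where $l_1,l_3$ are global Lipschitz constants of $\psi_1,\psi_3$, and $l_2$ is that of $\psi_2$ on $[\bar w/\alpha_1,\infty)$. For large $\bar w$ the product of the three factors is less than one, so all $d_i$ vanish. This proves (A3).

(ii) At the stated parameters and $w=0$, the substitution $x_i=2^{1/3}(1+y_i)$ gives
$$\dot y_i=-y_i-2y_{i-1}+2y_{i-1}^2-\tfrac23y_{i-1}^3+O(|y|^4).$$
The critical mode satisfies $\zeta_{i-1}=\chi\zeta_i$ with $\chi:=e^{-2\pi j/3}$, and its eigenvalue is $j\sqrt3$. Substitute
$$y_i=2\Re(\zeta_i+h_2\zeta_i^2)+h_0|\zeta_i|^2+\cdots,\qquad\dot\zeta_i=j\sqrt3\,\zeta_i+c|\zeta_i|^2\zeta_i+\cdots .$$
Comparing coefficients yields
$$h_0=\frac43,\qquad h_2=\frac{2\chi^2}{1+2\chi^2+2j\sqrt3}=\frac13+\frac j{3\sqrt3},\qquad c=\chi\,(4h_0+4h_2-2),\qquad\Re c=-\frac53 .$$

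A constant input $w$ shifts $\sum_iy_i$ by $w/(3\cdot2^{1/3})$ to first order, and it shifts $\log k$ by $-2$ times this amount. Hence $\Re p$ has a negative derivative with respect to $w$. The Hopf bifurcation is nondegenerate and supercritical, so nearby hyperbolically unstable parameters lie in $\mathbb P$.

Averaging the first equation of (7) shows that the mean of $z$ on $\Gamma_w$ exceeds its value at $x_w$ by $\alpha_1$ times the corresponding difference for $x_1$. By the Hopf theorem, this excess equals $\Theta\,\Re p(w)$, where $\Theta$ is smooth in $w$ and the parameters. At the Hopf point, $\Theta=2^{1/3}h_0/|\Re c|\neq0$. The excess differs from $m(w)$ by $O(w^2)$. Therefore $m_0>0$ and $m_1<0$ for the nearby unstable parameters.

Finally, a hyperbolic cycle depends analytically on $w$ and the parameters. Thus $m_0m_1$ is real analytic on $\mathbb P$, and its zero set in the component under consideration is relatively closed and has measure zero. ∎

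The low-power trajectories have positive concentrations and a positive production rate at all times. We do not claim that the positive orthant is invariant for every initial state of $\delta$. For the particular numerical parameters of Hara et al. (2022), part (i) applies, but we have not verified (A2).

## 5 Conclusion

This paper has identified a limit on what robust instability can guarantee. Under the small gain condition of Proposition 1, nonconvergence can be strengthened to a uniform bound on the peak amplitude. Under (A1)–(A3), and in particular for an open set of repressilators, it cannot be strengthened to a uniform bound on the power of almost all trajectories, however small the $H_\infty$ ball. For these systems, such a guarantee requires more information about the uncertainty than its $H_\infty$ norm.

Two questions remain open. One is how fast the order of the perturbation must grow as its norm tends to zero. The other is how large the set of low-power initial states can be made.

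## A Proofs of Lemmas 2 and 3

**• Proof of Lemma 2**

The operator $(\partial+\sigma)^n$ is an isomorphism from the causal elements of $W^{n,1}$ onto $L_1(0,\infty)$. Polynomials times $e^{-\sigma t}$ are dense in the latter, by uniqueness of the Laplace transform. A dense subspace meets a closed hyperplane in a dense subset of it, so $\mathbb B_\sigma$ is dense in $\mathbb B$.

Write $q(t)=H_qe^{A_qt}B_q$ in observer form, with $\det(sI-A_q)$ a power of $s+\sigma$. Then $H_qA_q^iB_q=0$ for $i<n$. It follows that
$$\dot\xi'=A_q\xi'+D(A_q)B_qz-N(A_q)B_qw,\qquad w=H_q\xi'$$
realizes $\delta_q$. Its characteristic polynomial is $\det(sI-A_q)(1+\hat qN)$, which is Hurwitz.

Put $T_q:=\sum_{i<n}A_q^iB_qH_i$. The identity $\operatorname{adj}(sI-A)(sI-A)=D(s)I$ and the definitions give
$$A_qT_q-T_qA=D(A_q)B_qH,\qquad T_qB=N(A_q)B_q,\qquad H_qT_q=0 .$$
Hence $\xi:=\xi'+T_qx$ satisfies (2) with $G_q=[\,T_q\ \ D(A_q)B_q\,]$. ∎

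**• Proof of Lemma 3**

*The pulse.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $\chi'<0$ in between. For $b>0$, put $u(\tau):=\bar w\chi(b\log|\tau|)$. Then
$$|\widehat{u'}(j\omega)|=2\bar wb\,\Big|\int_0^\infty\chi'(b\log\tau)\frac{\sin\omega\tau}\tau\,d\tau\Big|\le4\bar wb\,\|\chi''\|_1,$$
by integration by parts, since the sine integral is bounded by $2$. Choose $b$ so that this is at most $\varepsilon^2|m_0m_1|$.

Let $\phi$ be a very narrow mollifier minus a very wide one. Then $\int\phi=0$, $\|\phi\|_1\le2$, and $U:=\phi*u$ is arbitrarily close to $u$ in $C^1$. This gives (a).

*The kernel.* Define two functions in $C_c^\infty$ by
$$v_1(\tau):=\varepsilon\int_{-\infty}^\tau\phi,\qquad v_2:=\frac u{2\varepsilon m_0m_1},\qquad\text{so that}\quad2m_0m_1\,v_1'*v_2=U .$$
Let $S_\Lambda$ be the Fourier multiplier $e^{j\Lambda\omega^3}$. It preserves real Schwartz functions and $W^{2,2}$ norms. Boundedness of the Airy function gives
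$$\|S_\Lambda v\|_\infty\le C|\Lambda|^{-1/3}\|v\|_1 .\tag{8}$$

Choose $V_1,V_2\in C_c^\infty$ within $1/\Lambda$ of $S_\Lambda v_1$ and $S_{-\Lambda}v_2$, respectively, in $W^{4,1}$. Take $L>10\ell$ so that both are supported in $(-L/10,L/10)$, and set
$$V:=V_1(\cdot-5L)+V_2(\cdot-6L),\qquad\kappa:=V' .$$
Then $\|\hat\kappa\|_{H_\infty}\le3\varepsilon$ for large $\Lambda$, and $V,\kappa\to0$ uniformly by (8). Moreover, $(1+\omega^2)|\hat\kappa(j\omega)|$ is bounded independently of $\Lambda$. So convolution with $\kappa$ maps terms that are $o(1)$ in $L_2$ to terms that are $o(1)$ in $W^{2,2}$, and hence in $C^1$.

*The response.* Expand $m_0m_1\kappa*V=Z_{10}+Z_{11}+Z_{12}$, where $Z_i$ is supported within $L/5$ of $iL$. In the cross term the two dispersions cancel, so
$$Z_{11}=U(\cdot-11L)+o(1)\quad\text{in }W^{2,2}.$$

Because $\kappa$ contains a delay, (5) can be solved step by step. On $(-\infty,7L]$ we get $W=m_0V$. Since $m(m_0V)-m_0=m_0m_1V+o(1)$ in $L_2$, on $(-\infty,\tau_-]$ we get
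$$W=m_0V+\kappa*(m(m_0V)-m_0)=m_0V+Z_{10}+o(1),$$
both uniformly and in $L_2$. Here we used that $U(\cdot-11L)$ and $Z_{12}$ vanish on this half line. By (8), $W$ is uniformly small there, and it is bounded in $L_2$. Hence
$$Y=m_0\mathbf 1_{[0,\tau_-]}+m_1(m_0V+Z_{10})+o(1)\quad\text{in }L_2 .$$
On the whole line, it follows that
$$W=Z_{11}+\big[m_0V-m_0V(\cdot-\tau_-)+Z_{10}+Z_{12}+m_1\kappa*Z_{10}\big]+o(1)\quad\text{in }W^{2,2}.$$
Up to $o(1)$, the bracket is a finite sum of translates of functions $S_{i\Lambda}v$, with fixed $v\in C_c^\infty$ and $i\in\{\pm1,\pm2,3\}$. It is bounded in $L_2$ and tends to zero in $C^1$ by (8). ∎

## B Proof of Lemma 4

We choose constants in the following order: small $\varsigma$ and $c_0$, which depend only on the plant; a large $\Lambda$; a large $R$; and a small $\eta$. The constants $C$ and $c_1>0$ depend only on the plant, while $C_*$ may also depend on $\kappa$ and $W$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with the other constants fixed.

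Let $P$ be the period of $\Gamma$. For the nominal solution $x^o:=x(\cdot;1,0)$, put
$$v^o:=D(\partial)h(x^o),\qquad v_P:=v^o-v^o(\cdot-P).$$
By (A2), $v_P$ decays exponentially in both time directions, and $\hat v_P(0)=PD(0)m_0\ne0$. Thus $\hat v_P$ is analytic near the imaginary axis and vanishes at $j\omega_H$ to a finite order $k\ge0$. Set $\nu:=k+4$.

Take $\kappa$ from Lemma 3, with $\varepsilon\le1$, and define
$$q_o(t):=\eta\kappa(\eta t)/D(0),\qquad\mathcal Q:=\{q\in\mathbb B:\|q-q_o\|_{\mathbb B}<\eta^2\}.$$
Since $\hat q_o(j\omega)=\hat\kappa(j\omega/\eta)/D(0)$ and $\hat\kappa$ decays rapidly, $\|\hat qD\|_{H_\infty}$ and $\|\hat qN\|_{H_\infty}$ are at most $C\varepsilon$ on $\mathcal Q$ for small $\eta$. This suffices, as $\varepsilon$ is arbitrary.

For $(a,q)\in\mathbb T\times\mathcal Q$, split the input in (3) as
$$w=w_1+w_2,\qquad w_1:=K_{q_o}*\Phi(x).$$
As long as $x\in\mathbb X$, we have $|w_2|\le C\eta^2$ and $|w_1^{(i)}|\le C_*\eta^i$ for $i\le\nu+2$. We use the slow time $\tau=\eta t$. The estimates of Steps 1–3 are uniform in $(a,q)$.

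**Step 1: Generation of the pulse.** In slow time, the kernel of $w_1$ is $\kappa\,[-HA^{-1}\ \ 1]+O(\eta)$, with fixed compact support and with the same estimate for derivatives. The function
$$\varphi(x):=[-HA^{-1}\ \ 1]\,\Phi(x)=h(x)-HA^{-1}f(x)$$
has mean $m(w)$ on $\Gamma_w$, because $f$ has mean $-Bw$ there.

Since $\int|K_q(t)|e^{-2\lambda t}dt\to0$, equation (4) shows that $x(\cdot;a,q)-x(\cdot;a,0)\to0$ uniformly on each fixed half line $t\le t_0$. By (A2), the solution reaches a small neighborhood of $\Gamma$ in bounded time.

Suppose that $w=W+o(1)$ up to some slow time not exceeding $\tau_-$. For large $\Lambda$, we have $|W|<\varsigma$ there. On time intervals of fixed length, the solution is then within $o(1)$ of a solution with frozen input $W$. Over a sufficiently long such interval, the frozen flow contracts the distance to $\Gamma_W$. So the solution follows $\Gamma_W$ within $o(1)$ after a transient of slow length $o(1)$, and the average of $\varphi(x)$ over each period is $m(W)+o(1)$.

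It follows that $\varphi(x)\to Y$ in the weak-$*$ sense up to that slow time. Since the kernel is smooth and has delay $4L$, we get $w_1\to W$ in $C^1$ for a further slow time $4L$. Starting from $\tau=0$, induction gives
$$\varphi(x)\overset{*}{\rightharpoonup}Y\ \text{ on }(-\infty,\tau_-],\qquad w_1\to W\ \text{ in }C^1(-\infty,\tau_+].\tag{9}$$
In particular, $-\varsigma<w<\bar w+\varsigma$ and $x\in\mathbb X$ up to $\tau_+$.

Let $\tau_H$ be the unique point of $[11L,\tau_+]$ at which $W=w_H$. Let $t_H=(\tau_H+o(1))/\eta$ be the corresponding crossing time of $w_1$. It depends continuously on $(a,q)$. Put $t_1:=t_H+R\eta^{-1/2}$.

**Step 2: Tracking the equilibria.** Each $A_w$ is invertible. Starting from $\bar x=x_{w_1}$, apply $\nu$ times the correction
$$\bar x\ \mapsto\ \bar x+A_{w_1}^{-1}\big(\dot{\bar x}-f(\bar x)-Bw_1\big).$$
Each correction gains a factor $\eta$ in the residual. The result is a smooth function of $w_1$ and its derivatives, with
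$$\bar x=x_{w_1}+O(\eta),\qquad\dot{\bar x}=f(\bar x)+Bw_1+O(\eta^{\nu+1}).$$
Put $y:=x-\bar x$.

By (A3), if $\varsigma$ is small, every input within $\varsigma$ of $\bar w$ takes $\mathbb X$ in bounded time into an invariant ball about $x_{\bar w}$ on which the flow is contracting. By Lemma 3(a), we obtain $y=O(\eta^2)$ at $\tau=11L$.

Fix a small $d\in(0,\frac12)$. On $11L\le\tau\le\tau_H-d/2$, the matrix $A_{w_1}$ is uniformly Hurwitz and slowly varying. In a Lyapunov norm depending on $w_1$, and while $|y|\le\eta$, we have
$$\partial|y|\le-|y|/C_*+C_*(|w_2|+\eta^{\nu+1}).\tag{10}$$
Thus $y$ remains $O(\eta^2)$ on this interval.

For $\tau\ge\tau_H-d$, let $\zeta\in\mathbb C$ be the coordinate of $y$ along the mode $p(w_1)$, and let $y_s$ be its component in the stable modes. In a suitable norm,
$$|\dot\zeta-p(w_1)\zeta-\beta(w_1)w_2|\le C\mathcal E,\qquad\partial|y_s|\le-c_1|y_s|+C(|w_2|+\mathcal E),\tag{11}$$
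where $\mathcal E:=|y|^2+C_*(\eta|y|+\eta^{\nu+1})$. The input coefficient $\beta$ satisfies $\beta(w_H)\ne0$ by controllability.

Let $\gamma(t):=\Re p(w_1(t))$. For $|\tau-\tau_H|\le d$, the ratio $\gamma(t)/(\eta(t-t_H))$ lies between $1/C_*$ and $C_*$. Therefore
$$\exp\int_s^t\gamma=O\big(e^{-\eta(t-s)^2/C_*}\big)\qquad\text{for }(\tau_H-d)/\eta\le s\le t\le t_1 .\tag{12}$$
Apply variation of constants in (11) from $t_s:=(\tau_H-d/2)/\eta$. While $|y|\le\eta$, the terms of $\mathcal E$ that contain $y$ contribute $O(\eta^{1/2}\sup|y|)$ and can be absorbed. This gives
$$\sup_{[t_s,t_1]}|y|=O\Big(|y(t_s)|+\eta^{-1/2}\sup_{[t_s,t_1]}|w_2|+\eta^{\nu+1/2}\Big).\tag{13}$$
In particular, $y=O(\eta^{3/2})$ up to time $t_1$.

**Step 3: An isolating tube.** Define the *exit time* as the first $t\ge t_1$ at which $|\zeta|=c_0\gamma$. We claim that, from $t_1$ to the exit time,
$$|y_s|<c_0\gamma,\qquad\text{and}\qquad|w_1|<\varsigma\ \text{ if }\tau\ge\tau_+ .\tag{14}$$
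While these inequalities hold, we have $w\in\mathbb I$, $x\in\mathbb X$, $\gamma\ge R\eta^{1/2}/C_*$ and $|\dot\gamma|\le C_*\eta$. By (13), both $|\zeta|$ and $|y_s|$ are less than $c_0\gamma$ at time $t_1$.

On the respective faces of the set $|\zeta|,|y_s|\le c_0\gamma$, (11) gives
$$\begin{aligned}\partial(|y_s|-c_0\gamma)&\le-c_1c_0\gamma+Cc_0^2\gamma^2+C_*\eta<0,\\ \partial(|\zeta|-c_0\gamma)&\ge c_0\gamma^2-Cc_0^2\gamma^2-C_*\eta>0,\end{aligned}\tag{15}$$
provided that $c_0$ is small, $R$ is large and $\eta$ is small. The first line preserves the first inequality in (14).

For the second inequality, suppose that (14) holds on a slow interval $[\tau_+,\tau)$ before the exit. In this paragraph, norms are taken in slow time, and those of $x$ and $w$ are taken over this interval. There $|x|\le r:=C(\varsigma+c_0)$. Split $\Phi(x)$ into three parts according to time.

- The part before $\tau_-$ contributes $W+o(1)$ to $w_1$, uniformly and in $L_2$, by (9).
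- The part on $[\tau_-,\tau_+]$ has $L_1$ and $L_2$ norms at most $C\ell$.
- The part after $\tau_+$ has $L_2$ norm at most $Cr\|x\|_2$ and $L_1$ norm at most $C\|x\|_2^2$.

The transform of $K_{q_o}$ is bounded by $C$, and that of $K_{q-q_o}$ by $C\eta^2$. Lemma 1 therefore gives
$$\|x\|_2\le C(\|w\|_2+1)\le C(\|W\|_2+\ell+1)+Cr\|x\|_2 .$$
Choose $\varsigma$ and $c_0$ so that $r\le r_o$ and $Cr\le\frac12$. By Lemma 3, we then have $\|x\|_2\le C_o$, where $C_o$ does not depend on $\Lambda$, $\eta$ or $\tau$. Using the $L_1$ bounds, we obtain
$$|w_1|\le\sup_{\tau\ge\tau_+}|W|+C\|\kappa\|_\infty(\ell+C_o^2)+o(1)<\varsigma/2$$
for large $\Lambda$ and then small $\eta$. This proves (14).

Let $\mathcal H$ be the set of pairs that never exit. By (15), every exit is transversal. Hence the complement of $\mathcal H$ is open, and the exit time is continuous on it. For a pair in $\mathcal H$, the solution is square integrable and has bounded derivative, so it tends to zero. This proves (a). For such a pair, $c_0\gamma-|\zeta|$ is positive on $[t_1,\infty)$ and tends to $c_0\lambda$. It is thus bounded away from zero, which proves (b).

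**Step 4: A pair that never exits.** We use a retraction argument of Ważewski type. Let $\chi_o\in C_c^\infty(\tau_H-1,\tau_H+1)$ equal $1$ on $[\tau_H-2d,\tau_H+2d]$. For $\theta\in\mathbb C$ with $|\theta|\le1$, put
$$u_\theta(t):=2\eta^\nu\chi_o(\eta t)\,\Re\frac{\theta\,t^ke^{j\omega_Ht}}{\hat v_P^{(k)}(j\omega_H)},\qquad q_\theta:=q_o+u_\theta-u_\theta(\cdot-P).$$
We have $\|q_\theta-q_o\|_{\mathbb B}=O(\eta^{\nu-k-1})=O(\eta^3)$, so $q_\theta\in\mathcal Q$. Consider the pairs $(1,q_\theta)$.

The kernel $q_\theta$ vanishes before $4L/\eta$. For $t\le2/\eta$, it follows that $w(t)=O(e^{2\lambda(t-4L/\eta)})$. The nominal variational equation along $x^o$ has a uniformly bounded forward transition matrix on each right half line, by (A2). Hence $x-x^o$ is exponentially small in $1/\eta$ for $t\le2/\eta$.

For $|\tau-\tau_H|\le d$, the signal $w_2$ depends only on this part of the solution. It thus equals $u_\theta*v_P$ up to an exponentially small error. Since
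$$(t^ke^{st})*v_P=\frac{\partial^k}{\partial s^k}\big(e^{st}\hat v_P(s)\big),$$
the definition of $k$ gives
$$w_2(t)=2\eta^\nu\,\Re(\theta e^{j\omega_Ht})+O(\eta^{\nu+1}),\qquad|\tau-\tau_H|\le d .\tag{16}$$

Now (10) gives $y(t_s)=O(\eta^\nu)$. On $[t_s,t_1]$, (13) then gives $y=O(\eta^{\nu-1/2})$, and (11) gives $y_s=O(\eta^\nu)$. Consequently,
$$\zeta(t_1)=\int_{t_s}^{t_1}\exp\Big(\int_s^{t_1}p(w_1)\Big)\,\beta(w_1(s))\,w_2(s)\,ds+O(\eta^\nu).$$
Substitute $s=t_H+\eta^{-1/2}\tilde s$, and put $p_1:=p'(w_H)W'(\tau_H)$, which has positive real part. By (12), dominated convergence applies. The term of (16) that contains $\bar\theta$ contributes nothing in the limit, by the Riemann–Lebesgue lemma. We obtain
$$\zeta(t_1)=\eta^{\nu-1/2}e^{j\omega_Ht_1}\big(\beta(w_H)G(R)\,\theta+o(1)\big),\qquad G(R):=e^{p_1R^2/2}\int_{-\infty}^Re^{-p_1\tilde s^2/2}d\tilde s .\tag{17}$$
The Gaussian integral over $\mathbb R$ is nonzero, so $|G(R)|\to\infty$ as $R\to\infty$. Since $t_1$ is a continuous real function of $\theta$, the loop $\theta\mapsto\zeta(t_1)$ on $\mathbb T$ has winding number one.

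For $\theta\in\mathbb T$ and large $R$, the quantity $\gamma|\zeta|$ at time $t_1$ is an arbitrarily large multiple of $\eta^\nu$, and $|y_s|<|\zeta|$. Consider later times with $\tau\le\tau_H+d$ at which $|y_s|\le|\zeta|$ and $|\zeta(t_1)|\le|\zeta|\le c_0\gamma$. By (11) and (16),
$$\partial|\zeta|\ge\gamma|\zeta|-C\big(\eta^\nu+c_0\gamma|\zeta|\big)-C_*\eta|\zeta|\ge\tfrac12\gamma|\zeta| ,$$
and $\partial|y_s|<0$ when $|y_s|=|\zeta|$. Thus $|\zeta|$ increases until the exit. The exit occurs within a time $O(\eta^{-1/2}\log\eta^{-1})$, and hence while (16) is valid. It follows that the value of $\zeta$ at the exit also has winding number one on $\mathbb T$.

Finally, fix $\eta$. The family $q_\theta$ is affine in $(\Re\theta,\Im\theta)$, so by Lemma 2 it can be approximated by an affine family in $\mathcal Q\cap\mathbb B_\sigma$. For a sufficiently close approximation, all $\theta\in\mathbb T$ still exit, with winding number one. If every $\theta$ in the disc exited, the exit value of $\zeta$ would extend this loop to a continuous map from the disc into $\mathbb C\setminus\{0\}$. That is impossible, which proves (c). ∎

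## C Proof of Lemma 5

Along the homoclinic orbit, the Jacobian of (2) is $\mathcal A+E(t)$, where $E$ decays exponentially in both time directions. Its transition matrix satisfies $\|\Psi(t,s)\|\le Ce^{\lambda(t-s)}$ for $t\ge s$. By variation of constants, the limit
$$\mathcal J(s):=\lim_{t\to\infty}e^{-pt}\,[\,\mathbf l\ \ 0\,]\,\Psi(t,s)$$
exists and is bounded by $Ce^{-\lambda s}$. As $s\to\infty$, $e^{ps}\mathcal J(s)$ tends to the left eigenvector of $\mathcal A$ for $p$ whose $x$-component is $\mathbf l$. In particular, $\mathcal J(s)$ maps the real state space onto $\mathbb C$.

For a fixed $dq$, the solutions of the variational equation that are bounded in forward time form an affine space of codimension two. The limit in the lemma vanishes on this space, and by the surjectivity just shown it vanishes nowhere else. The direction $da=pa$ gives the bounded variation $\dot x$, so $M(pa)=0$.

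By (3), a variation $dq$ acts as the additional input $K_{dq}*\Phi(x)$. With $J(t):=\mathcal J(t)\,[B^T\ \ 0]^T$, we have
$$\mathcal L\,dq=\int_{\mathbb R}J(t)\,\big(K_{dq}*\Phi(x)\big)(t)\,dt .$$
Since $e^{-\lambda t}\Phi(x(t))$ is integrable, this formula defines a bounded map on all of $\mathbb B$. By density, it suffices to prove surjectivity there.

Put $I_o:=\int_{\mathbb R}e^{-pt}\,\mathbf l\,\Phi_1(x(t))\,dt$. Because $D(p)=0$ and $\operatorname{adj}(pI-A)=D'(p)\,\mathbf{rl}$, the transform of $K_u*\Phi(x)$ at $p$ equals $\hat u(p)D'(p)(H\mathbf r)I_o$ for every $u\in\mathbb B$. Integrating $\partial(e^{-pt}\mathbf lx)$ over $\mathbb R$ gives
$$-a=I_o\big(1+(\mathbf lB)\,\hat q(p)D'(p)(H\mathbf r)\big),$$
so $I_o\ne0$. By dominated convergence,
$$e^{pT}\,\mathcal L\big(u(\cdot-T)\big)\ \to\ \hat u(p)\,D'(p)(H\mathbf r)(\mathbf lB)\,I_o\qquad(T\to\infty).$$
The factor multiplying $\hat u(p)$ is nonzero by (A1). As $u$ ranges over $\mathbb B$, the value $\hat u(p)$ ranges over $\mathbb C$, since $1$, $\Re e^{-pt}$ and $\Im e^{-pt}$ are linearly independent. Hence $\mathcal L$ is onto. ∎
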